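# LOW-RANK SEARCH DISTRIBUTIONS SUFFICE FOR GAUSSIAN SMOOTHED MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box multi-objective optimization (MOO) can be approached by replacing the $m$ objectives with their Gaussian expectations and optimizing the mean and the covariance. With one objective, point masses are as good as any Gaussian. With several they are not, and we ask how much covariance the smoothed problem needs. The answer does not depend on the dimension. For arbitrary continuous objectives of at most exponential growth, every objective vector attained by a Gaussian is attained exactly by a Gaussian whose covariance has rank at most $m-1$. Every continuous trajectory of Gaussians can be replaced by a trajectory of rank at most $m$, with arbitrarily small loss in each objective at each time. Both results rest on a Lefschetz-type theorem: inside a joint sublevel set, any $q$-parameter family of Gaussians can be deformed to rank at most $m-1+q$. This bound is sharp for all $m$ and $q$. Diagonal covariances behave differently: two objectives can already force every variance to be positive at a Pareto optimum.

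## 1 INTRODUCTION

MOO seeks trade-offs between objectives $F=(F_1,\dots,F_m):\mathbb R^d\to\mathbb R^m$. When only function values are available, Ye et al. (2024) propose to solve the Gaussian smoothed problem

$$\min_{\theta=(\mu,\Sigma)} J(\theta):=\big(J_1(\theta),\dots,J_m(\theta)\big),\qquad J_i(\theta)=\mathbb E_{x\sim\mathcal N(\mu,\Sigma)}[F_i(x)].\tag{1}$$

Their ASMG algorithm moves $\mu$ and $\Sigma$ along a common descent direction and keeps $\Sigma$ diagonal to save computation. In the non-convex case, their analysis returns to the original problem through a positivity assumption on the covariance gradients, which forces $\Sigma\to0$.

However, problem (1) need not favor a vanishing covariance. A Gaussian that covers the good regions of several objectives can reach a trade-off that no single point reaches. Covariance also helps during the search, because it lowers barriers between basins. This suggests a question: *what rank of $\Sigma$ is needed to attain the trade-offs of problem (1), and what rank is needed to travel between them?*

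The closest tool is stochastic localization (Eldan, 2013; Klartag, 2018; Eldan et al., 2022). It writes a measure as a mixture of low-rank pieces and spends one unit of rank for each expectation that it preserves. For problem (1) it leads to rank $m$, which no such mixture can improve in general. It also treats one distribution at a time, so it does not produce continuous low-rank trajectories. We study the topology of the sublevel sets of $J$ instead.

This paper makes three contributions. (i) We prove that $q$-parameter families in a joint sublevel set of $J$ can be deformed to rank $m-1+q$ (Theorem 4.2). In particular, for a single objective, rank-one smoothing lowers every barrier as far as unrestricted Gaussian smoothing does. (ii) We prove a mean value theorem: any $m$ expectations under a Gaussian are matched exactly by a Gaussian of rank at most $m-1$ (Theorem 4.4). (iii) We show that these ranks are optimal, and that no dimension-free bound holds for diagonal covariances (Section 6).

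**Notation and Symbols.** We write $\Theta=\mathbb R^d\times\mathcal S^+$, where $\mathcal S^+$ is the cone of positive semi-definite matrices, and $\Theta_k=\{\theta\in\Theta:\operatorname{rank}\Sigma\le k\}$. The rank of $\theta$ means the rank of $\Sigma$. The range and pseudo-inverse of $\Sigma$ are $\operatorname{ran}\Sigma$ and $\Sigma^\dagger$. Vector norms are Euclidean, and vector inequalities are componentwise. $D^q$ is the closed unit ball of $\mathbb R^q$. For any map $f$, we put $J_f(\theta)=\mathbb E_{\mathcal N(\mu,\Sigma)}[f]$. We allow $m=1$.

## 2 BACKGROUND

### 2.1 Gaussian Smoothed Multi-Objective Optimization

We call $f:\mathbb R^d\to\mathbb R^n$ *admissible* if it is continuous and $\|f(x)\|\le Ce^{C\|x\|}$ for some $C>0$. By dominated convergence, $J_f$ is then continuous on $\Theta$ and smooth on $\{\Sigma\succ0\}$.

**Definition 2.1.** A parameter $\theta^*$ is *Pareto optimal* if no $\theta$ satisfies $J(\theta)\le J(\theta^*)$ and $J(\theta)\ne J(\theta^*)$. The values at such parameters form the *Pareto front*. A parameter $\theta^*$ is a *strict local Pareto optimum* if some neighborhood of it contains no $\theta\neq\theta^*$ with $J(\theta)\le J(\theta^*)$.

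### 2.2 Morse Theory with a Constraint

Let $G$ and $\rho$ be smooth functions on a manifold, with $d\rho\neq0$ everywhere. Let $c$ be a regular value of $G$, and put $M=\{G\le c\}$ and $M_a=M\cap\{\rho\le a\}$. At a critical point of $\rho|_{\partial M}$ we have $d\rho+\tau\,dG=0$ for some $\tau\ne0$. The point is a *KKT point* if $\tau>0$. Its *index* is the number of negative eigenvalues of the Hessian of $\rho|_{\partial M}$. We use the following classical result (Jongen et al., 2000; see also Laudenbach, 2011).

**Proposition 2.2.** *Let $a<b$ be regular values of $\rho|_{\partial M}$ such that $M\cap\rho^{-1}[a,b]$ is compact. Suppose that the critical points of $\rho|_{\partial M}$ in this set are nondegenerate and have distinct values. Then, up to homotopy equivalence relative to $M_a$, the set $M_b$ is obtained from $M_a$ by attaching one cell for each KKT point in this set. The dimension of the cell is the index of the point.*

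## 3 METHODOLOGY

### 3.1 Exchanging Variance for Mean

All our upper bounds come from one move. For $\theta=(\mu,\Sigma)$ and $v\in\operatorname{ran}\Sigma$ with $v^\top\Sigma^\dagger v<1$, define

$$\psi_\theta(v)=(\mu+v,\ \Sigma-vv^\top).\tag{2}$$

The new covariance has the same range as $\Sigma$ and is $\preceq\Sigma$. This move is a deterministic counterpart of a step of stochastic localization. Along it, no smoothed objective has a second-order term.

**Theorem 3.1.** *For admissible $f$ and $\theta\in\Theta$, as $v\to0$ in $\operatorname{ran}\Sigma$,*

$$J_f(\psi_\theta(v))=J_f(\theta)+Tv+\mathcal O(\|v\|^3),\qquad Tv:=\mathbb E_{\mathcal N(\mu,\Sigma)}\big[f(x)\,(x-\mu)^\top\Sigma^\dagger v\big].\tag{3}$$

This is a form of the heat equation $\nabla_\Sigma J_f=\frac12\nabla^2_\mu J_f$. Appendix A gives a proof that covers singular $\Sigma$. For $f=F$ and $\Sigma\succ0$, the rows of $T$ are the mean gradients that ASMG estimates.

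### 3.2 Counting Directions

We outline how Eq. (3) is used. On Gaussians of rank $r$, let $\rho$ be the product of the nonzero eigenvalues of $\Sigma$. The matrix determinant lemma gives

$$\rho(\psi_\theta(v))=\rho(\theta)\,(1-v^\top\Sigma^\dagger v).\tag{4}$$

Suppose that we decrease $\rho$ subject to upper bounds on the $m$ objectives. Eq. (4) has no linear term, so at a KKT point the $m$ rows of $T$ are linearly dependent. Hence $\dim\ker T\ge r-m+1$. On this kernel the objectives are constant to second order, while $\rho$ is strictly concave. Every KKT point therefore has index at least $r-m+1$, and a family with fewer parameters can be pushed past it.

## 4 RANK ANALYSIS

The results of this section are proved in Appendix C. They need neither convexity nor differentiability.

**Assumption 4.1.** The map $F:\mathbb R^d\to\mathbb R^m$ is admissible.

### 4.1 Families and Trajectories

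**Theorem 4.2.** *Under Assumption 4.1, let $c\in\mathbb R^m$ and $U=\{\theta\in\Theta:J_i(\theta)<c_i\text{ for all }i\}$. Let $K$ be a finite simplicial complex of dimension at most $q$, let $K_0$ be a possibly empty subcomplex, and let $k\ge m-1+q$. Then every continuous $\alpha:K\to U$ with $\alpha(K_0)\subset\Theta_k$ is homotopic within $U$, relative to $K_0$, to a map into $U\cap\Theta_k$.*

Equivalently, the pair $(U,U\cap\Theta_k)$ is $(k-m+1)$-connected. The case $q=0$ says that every path component of $U$ contains a Gaussian of rank at most $m-1$. The case $q=1$ says that restricting to rank at most $m$ disconnects no component.

**Corollary 4.3.** *Under Assumption 4.1, the following hold.*

*(a) Every strict local Pareto optimum of problem (1) has rank at most $m-1$.*

*(b) For every path $\alpha:[0,1]\to\Theta$ and every $\epsilon>0$, there is a path $\tilde\alpha:[0,1]\to\Theta_m$ with $J_i(\tilde\alpha(t))<J_i(\alpha(t))+\epsilon$ for all $i$ and $t$. Endpoints of $\alpha$ that lie in $\Theta_{m-1}$ can be kept.*

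*(c) Let $m=1$ and $a,b\in\mathbb R^d$. The barrier height $\inf_\alpha\max_tJ(\alpha(t))$, over paths from $(a,0)$ to $(b,0)$, is the same in $\Theta_1$ as in $\Theta$.*

### 4.2 Attainable Objective Vectors

Theorem 4.2 concerns $m$ inequalities. The next theorem shows that $m$ equalities need no more rank.

**Theorem 4.4.** *Under Assumption 4.1, for every $\theta_0=(\mu_0,\Sigma_0)\in\Theta$ there is $\theta=(\mu,\Sigma)\in\Theta$ with*

$$J(\theta)=J(\theta_0),\qquad \operatorname{rank}\Sigma\le m-1,\qquad \Sigma\preceq\Sigma_0.$$

*In particular $J(\Theta)=J(\Theta_{m-1})$, and restricting problem (1) to $\Theta_{m-1}$ does not change its Pareto front.*

For $m=1$ this is the mean value theorem for integrals. For $m=2$ it says that any two Gaussian averages in $\mathbb R^d$ are simultaneously averages over one Gaussian on a line.

The theorem also transfers to Ising models. For a compactly supported probability measure $\nu$ on $\mathbb R^d$, let $\nu_{h,B}$ be the probability measure proportional to $e^{\langle h,y\rangle+y^\top By/2}\,d\nu(y)$.

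**Corollary 4.5.** *For every $h\in\mathbb R^d$, $B\succeq0$ and $\nu$-integrable $\phi:\mathbb R^d\to\mathbb R^m$, there are $h'$ and $0\preceq B'\preceq B$ with $\operatorname{rank}B'\le m-1$ and $\int\phi\,d\nu_{h',B'}=\int\phi\,d\nu_{h,B}$.*

## 5 RELATED WORKS

Optimization over Gaussian search distributions underlies natural evolution strategies (Wierstra et al., 2014) and Gaussian continuation (Mobahi & Fisher, 2015). Diagonal covariances are a common way to reduce its cost (Ros & Hansen, 2008; Ye et al., 2024). Our question is what a restriction on the covariance loses in the smoothed problem itself.

Two classical results are analogous to Theorem 4.4. Fenchel (1929) improved Carathéodory's bound from $m+1$ points to $m$ points for compact connected sets, and Janković & Merkle (2008) give a corresponding mean value theorem for integrals. These results produce atomic measures, which are not Gaussian. The rank bounds of Barvinok (1995) and Pataki (1998) apply when the objectives are quadratic, so that $J$ is affine in the first two moments.

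The closest work is on localization, which goes back to Lovász & Simonovits (1993) and is surveyed by Kook & Vempala (2025). Using the process of Eldan (2013), Klartag (2018, Theorem 3.3) decomposes a complex Gaussian into Gaussians of rank at most $k$ whose centers satisfy $k$ holomorphic equations. Eldan et al. (2022, Theorem 12) decompose an Ising model into rank-one models that preserve one expectation. Corollary 4.5 gives a rank-one model that matches two expectations, although it gives no decomposition.

Applied to problem (1), the localization argument preserves $m$ expectations at rank $m$. Preserving $m-1$ of them and averaging the last gives weak dominance at rank $m-1$. Thus the statement about Pareto fronts alone is within reach of that technique.

The equalities in Theorem 4.4 cannot come from a decomposition that preserves all $m$ expectations. For $d=m$ and $F(x)=x$, this would write $\mathcal N(0,I)$ as a mixture of singular Gaussians $\mathcal N(0,\Sigma)$. Second and fourth moments would give $\mathbb E[t^\top\Sigma t]=\|t\|^2$ and $\mathbb E[(t^\top\Sigma t)^2]=\|t\|^4$ for all $t$, which forces $\Sigma=I$ almost surely.

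Deriving connectivity from a bound on Morse indices is the strategy of Andreotti & Frankel (1959) for the Lefschetz hyperplane theorem. We are not aware of an earlier version of Theorem 4.2 or Theorem 4.4.

## 6 EXAMPLES

The computations for this section are in Appendix E.

### 6.1 Sharpness

**Proposition 6.1.** *Let $m\ge1$, $q\ge0$ and $r=m-1+q$, with $1\le r\le d$. There are quartic polynomials $F_1,\dots,F_m$ and a continuous $\alpha:D^q\to\Theta_r$ with $J\circ\alpha\le0$ and $\alpha(\partial D^q)\subset\Theta_{r-1}$ that have the following property. Every continuous $\tilde\alpha:D^q\to\Theta_{r-1}$ that agrees with $\alpha$ on $\partial D^q$ satisfies $\max_{i,u}J_i(\tilde\alpha(u))\ge1$. For $q=0$, some point of the Pareto front is not attained in $\Theta_{m-2}$.*

Hence the ranks in Theorems 4.2 and 4.4 cannot be lowered, even if a small loss in the objectives is allowed.

### 6.2 Diagonal Covariances

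The move (2) does not preserve diagonality, and the rank bounds fail in the diagonal family. Let $\mathbf 1$ be the all-ones vector, and consider the two wells

$$F_1(x)=-e^{-\|x-\sqrt2\,\mathbf 1\|^2/2},\qquad F_2(x)=-e^{-\|x+\sqrt2\,\mathbf 1\|^2/2}.\tag{5}$$

**Proposition 6.2.** *For the objectives (5), the parameter $\theta^\circ=(0,I)$ has $J_1=J_2=-(2e)^{-d/2}$. It is the only parameter with diagonal covariance that satisfies $J(\theta)\le J(\theta^\circ)$. ASMG with exact gradients, started at $\theta^\circ$, stays there. In contrast, a Gaussian of rank one attains $J_1=J_2=-(2ed)^{-1/2}$.*

Thus a Pareto optimum of the diagonal problem can need all $d$ variances, while one well-oriented direction does exponentially better. This is consistent with Theorem 4.2 of Ye et al. (2024), which yields $\Sigma\to0$ only when the covariance gradients are uniformly positive.

## 7 CONCLUSION

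We determined how much covariance Gaussian smoothed MOO needs: rank $m-1$ for objective vectors, rank $m$ for trajectories, and rank $m-1+q$ for $q$-parameter families. These are existence results, and the low-rank subspace depends on the objectives and moves along a trajectory. We do not bound the number of function queries needed to find it.

# APPENDIX

## A PROOF OF THE RESULT IN SECTION 3

Write $\Sigma=AA^\top$ with $A$ of full column rank, and put $v=Au$ and $x=\mu+Az$. Under $\psi_\theta(v)$, the vector $z$ has the density $p_u$ of $\mathcal N(u,I-uu^\top)$. With $a=\langle u,z\rangle$ and $b=\|u\|^2$, the Sherman–Morrison formula gives, for fixed $z$,

$$\log\frac{p_u(z)}{p_0(z)}=-\frac12\log(1-b)+a-\frac b2-\frac{(a-b)^2}{2(1-b)}=a-\frac{a^2}2+\mathcal O(\|u\|^3).$$

Exponentiating, the second-order Taylor polynomial of $u\mapsto p_u(z)$ at $0$ is $(1+a)p_0(z)$.

For $\|u\|\le\frac12$, the third derivatives of $p_u(z)$ in $u$ are bounded by a polynomial in $\|z\|$ times $e^{-\|z\|^2/2+\|z\|/2}$. So the Taylor remainder integrates against $f(\mu+Az)$ to $\mathcal O(\|u\|^3)$. Finally $A^\top\Sigma^\dagger A=I$ gives $a=(x-\mu)^\top\Sigma^\dagger v$, and Eq. (3) follows. ∎

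## B TECHNICAL LEMMAS

The following lemmas are proved in Appendix D. We work in a slightly more general setting than Theorem 4.2. Let $f:\mathbb R^d\to\mathbb R^n$ be admissible. Let $g_1,\dots,g_p$, with $p\ge1$, be concave polynomials of degree at most two on $\mathbb R^n$. For $R\in(0,\infty]$, put

$$h_i=g_i\circ J_f,\qquad U=\{\theta\in\Theta:\ \Sigma\prec RI,\ \ h_i(\theta)<0\text{ for }i=1,\dots,p\}.\tag{6}$$

When $R=\infty$, there is no bound on $\Sigma$ and we read $\Sigma/R$ as $0$.

**Lemma B.1.** *For every compact $Y\subset U$, there are an admissible $w:\mathbb R^d\to\mathbb R$, numbers $\epsilon,s>0$ and an integer $N\ge1$ such that the smooth functions*

$$H_i(\mu,\Sigma)=(h_i+\epsilon J_w)(\mu,\Sigma+sI),\qquad G=\sum_{i=1}^pe^{NH_i}+\operatorname{tr}\big((\Sigma/R)^N\big)\tag{7}$$

*satisfy the following: $G<\frac12$ on $Y$, and $\{\theta\in\Theta:G\le c\}$ is a compact subset of $U$ for every $c<1$.*

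**Lemma B.2.** *In the setting of Section 2.2, suppose that $\rho>0$, that $M\cap\{\rho\ge\eta\}$ is compact for every $\eta>0$, and that every KKT point has index at least $q+1$. Then there are arbitrarily small $\eta>0$ with the following property. Every continuous map $(L,L_0)\to(M,M_\eta)$ from a finite simplicial pair of dimension at most $q$ is homotopic in $M$, relative to $L_0$, to a map into $M_\eta$.*

## C PROOF OF THE RESULTS IN SECTION 4

### C.1 Proof of Theorem 4.2

Theorem 4.2 is the case $f=F$, $p=m$, $g_i(y)=y_i-c_i$, $R=\infty$ of the next proposition.

**Proposition C.1.** *Let $U$ be given by Eq. (6). Let $(K,K_0)$ be a finite simplicial pair of dimension at most $q$, and let $k\ge p-1+q$. Then every continuous $\alpha:K\to U$ with $\alpha(K_0)\subset\Theta_k$ is homotopic in $U$, relative to $K_0$, to a map into $U\cap\Theta_k$.*

*Proof.* By downward induction from $r=d$, it suffices to assume $\alpha(K)\subset\Theta_r$ with $k<r\le d$ and to deform $\alpha$ into $\Theta_{r-1}$. Note that $r\ge p+q$.

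*Step 1: a smooth constrained problem.* Let $S=\Theta_r\setminus\Theta_{r-1}$, which is a smooth manifold. Let $\rho(\theta)$ be the $r$-th elementary symmetric function of the eigenvalues of $\Sigma$. It is a polynomial in $\Sigma$ that vanishes on $\Theta_{r-1}$, is positive on $S$, and satisfies Eq. (4) on $S$. It is homogeneous of degree $r$ in $\Sigma$, so it has no critical point on $S$.

Take $G$ from Lemma B.1 with $Y=\alpha(K)$. By Sard's theorem, choose a regular value $c\in(\frac12,1)$ of $G|_S$. Put

$$V=\Theta_r\cap\{G\le c\},\qquad M=V\cap S.$$

Then $V$ is compact and $\alpha(K)\subset V\subset U$. For $\eta>0$, the set $M\cap\{\rho\ge\eta\}=V\cap\{\rho\ge\eta\}$ is compact.

*Step 2: the index bound.* Let $\theta\in\partial M$ be a KKT point, so that $\theta$ is a critical point of $\rho+\tau G$ on $S$ for some $\tau>0$. The map $\psi=\psi_\theta$ embeds a neighborhood of $0$ in the $r$-dimensional space $\operatorname{ran}\Sigma$ into $S$.

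Let $\ell_i$ be the differential of $H_i\circ\psi$ at $0$. Apply Theorem 3.1 to $f$ and $w$ at $(\mu,\Sigma+sI)$, and use that $g_i$ lies below its tangent planes. This gives

$$H_i(\psi(v))\le H_i(\theta)+\ell_i(v)+\mathcal O(\|v\|^3).\tag{8}$$

The function $v\mapsto\operatorname{tr}\big(((\Sigma-vv^\top)/R)^N\big)$ is even. It is largest at $v=0$, by monotonicity of eigenvalues. Differentiating $(\rho+\tau G)\circ\psi$ at $0$ and using Eq. (4) therefore gives

$$\sum_{i=1}^pe^{NH_i(\theta)}\,\ell_i=0.$$

So the $\ell_i$ are linearly dependent, and $E=\bigcap_i\ker\ell_i$ has dimension at least $r-p+1\ge q+1$.

For $v\in E$ we have $dG(d\psi(v))=0$, so $d\psi(E)$ is tangent to $\partial M$. By Eqs. (4) and (8), for $v\in E$,

$$(\rho+\tau G)(\psi(v))\le(\rho+\tau G)(\theta)-\rho(\theta)\,v^\top\Sigma^\dagger v+\mathcal O(\|v\|^3).$$

At a critical point, the Hessian can be computed along any curve with the given velocity. Hence the Hessian of $\rho+\tau G$ is negative definite on $d\psi(E)$. On $\partial M$, the functions $\rho+\tau G$ and $\rho$ differ by a constant. Thus $\theta$ has index at least $q+1$.

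*Step 3: making $\rho$ small.* Since $V$ is compact and $U$ is open in $\Theta$, there is $\delta>0$ such that $(\mu,\Sigma')\in U$ whenever $(\mu,\Sigma)\in V$, $\Sigma'\succeq0$ and $\|\Sigma'-\Sigma\|_{\rm op}\le\delta$. Take $\eta\le\delta^r$ from Lemma B.2.

Subdivide $K$ so that $\rho\circ\alpha$ oscillates by less than $\eta$ on each simplex. Let $K'$ be the union of the closed simplices on which $\rho\circ\alpha$ exceeds $\eta$ somewhere. Let $K''$ be the union of the closed simplices on which it does not. Then $K=K'\cup K''$ and $K_0\subset K''$, and $\alpha$ maps $(K',K'\cap K'')$ to $(M,M_\eta)$.

Apply Lemma B.2 to this pair, and keep the map fixed on $K''$. This deforms $\alpha$ within $V$, relative to $K_0$, into $V\cap\{\rho\le\eta\}$.

*Step 4: lowering the rank.* On $V\cap\{\rho\le\eta\}$, the $r$-th largest eigenvalue satisfies $\lambda_r(\Sigma)\le\eta^{1/r}\le\delta$. Compose with the homotopy

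$$(\mu,\Sigma)\mapsto\big(\mu,\ (\Sigma-t\lambda_r(\Sigma)I)_+\big),\qquad 0\le t\le1,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. It is continuous, stays in $U$, fixes $\Theta_{r-1}$, and ends in $\Theta_{r-1}$. ∎

### C.2 Proof of Corollary 4.3

(a) Let $\theta^*$ be a strict local Pareto optimum. On any sufficiently small sphere around $\theta^*$ in $\Theta$, compactness gives $\max_i(J_i-J_i(\theta^*))\ge\kappa$ for some $\kappa>0$. So the path component of $\theta^*$ in $\{J<J(\theta^*)+\kappa\mathbf 1\}$ lies inside the sphere. By Theorem 4.2 with $q=0$, it meets $\Theta_{m-1}$. The sphere is arbitrarily small and $\Theta_{m-1}$ is closed, so $\theta^*\in\Theta_{m-1}$.

(b) Put $\delta=\epsilon/3$. Choose $0=t_0<\dots<t_n=1$ so that each $J_i\circ\alpha$ oscillates by less than $\delta$ on each $[t_j,t_{j+1}]$. By Theorem 4.2 with $q=0$, join $\alpha(t_j)$ to some $\theta_j\in\Theta_{m-1}$ inside $\{J<J(\alpha(t_j))+\delta\mathbf 1\}$. Use the constant path if $\alpha(t_j)\in\Theta_{m-1}$.

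The concatenated path $\theta_j\to\alpha(t_j)\to\alpha(t_{j+1})\to\theta_{j+1}$ lies in $\{J<J(\alpha(t_j))+2\delta\mathbf 1\}$. Theorem 4.2 with $q=1$ gives a path from $\theta_j$ to $\theta_{j+1}$ in this set and in $\Theta_m$. Let $\tilde\alpha$ traverse it on $[t_j,t_{j+1}]$. Then $J(\tilde\alpha(t))<J(\alpha(t))+3\delta\mathbf 1$.

(c) This is part (b) with $m=1$. ∎

### C.3 Proof of Theorem 4.4

The claim is trivial if $\Sigma_0=0$. Otherwise write $\Sigma_0=AA^\top$ with $A$ of full column rank, and replace $F$ by $z\mapsto F(\mu_0+Az)-J(\theta_0)$. We may thus assume that $\theta_0=(0,I)$ and $J(\theta_0)=0$. Suppose, for a contradiction, that

$$J\text{ has no zero in }\Theta_{m-1}\cap\{\Sigma\preceq I\}.\tag{9}$$

*Step 1: a nondegenerate zero.* Let $\varphi(\theta)=\|\mu\|^2+2\operatorname{tr}\Sigma$. It has compact sublevel sets, $\varphi(\theta_0)=2d$, and

$$\varphi(\psi_\theta(v))=\varphi(\theta)+2\langle\mu,v\rangle-\|v\|^2.\tag{10}$$

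By (9), there is $\kappa>0$ with $\|J\|\ge\kappa$ on the compact set $\Theta_{m-1}\cap\{\Sigma\preceq I,\ \varphi\le2d\}$. Fix $\Lambda>2d/\kappa$, and let $\theta^*=(\mu^*,\Sigma^*)$ minimize $\Lambda\|J\|+\varphi$ over $\Theta\cap\{\Sigma\preceq I\}$. The minimum is at most $2d$, so $\theta^*$ has rank $r\ge m$.

Let $y=J(\theta^*)$, and let $T:\operatorname{ran}\Sigma^*\to\mathbb R^m$ be the map of Eq. (3) at $\theta^*$. Suppose that $Tv=ay$ for some $v\ne0$ and $a\in\mathbb R$. Then $\|J(\psi_{\theta^*}(tv))\|=(1+ta)\|y\|+\mathcal O(|t|^3)$ for small $|t|$. With Eq. (10), this gives

$$(\Lambda\|J\|+\varphi)(\psi_{\theta^*}(tv))=(\Lambda\|J\|+\varphi)(\theta^*)+bt-t^2\|v\|^2+\mathcal O(|t|^3)$$

for some $b\in\mathbb R$. The curve is feasible for both signs of $t$, so this contradicts minimality.

Hence no $v\neq0$ has $Tv\in\mathbb Ry$. If $y\ne0$, the condition $Tv\in\mathbb Ry$ consists of $m-1<r$ linear equations and has a nonzero solution. Therefore $y=0$ and $T$ is injective. Since $r\ge m$, the map $T$ is an isomorphism.

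*Step 2: a sphere around the zero.* For $u\in\partial D^m$ and small $\delta>0$, put $\beta(u)=\psi_{\theta^*}(\delta T^{-1}u)$. By Eq. (3), $J(\beta(u))=\delta u+\mathcal O(\delta^3)$ uniformly in $u$. Fix $\delta$ so small that

$$\langle J(\beta(u)),u\rangle>0\quad\text{for all }u\in\partial D^m.\tag{11}$$

Multiply the covariance of each $\beta(u)$ by a common factor less than $1$, close enough to $1$ that Eq. (11) persists. Then $\beta$ maps $\partial D^m$ into

$$U=\{\theta\in\Theta:\Sigma\prec I,\ -\|J(\theta)\|^2<0\}.$$

By Eq. (11), the straight-line homotopy from $J\circ\beta$ to the inclusion of $\partial D^m$ avoids $0$. So $J\circ\beta$ is not homotopic to a constant in $\mathbb R^m\setminus\{0\}$.

*Step 3: contracting the sphere.* The set $U$ has the form (6) with the single concave polynomial $g_1(y)=-\|y\|^2$. Apply Proposition C.1 with $p=1$, $K=\partial D^m$, $K_0=\emptyset$ and $k=q=m-1$. It deforms $\beta$ within $U$ into $\Theta_{m-1}\cap\{\Sigma\prec I\}$.

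By (9), this last set is contained in $U$, and it is contractible through $\theta\mapsto t\theta$. Thus $\beta$ is homotopic to a constant in $U$, and $J\circ\beta$ is homotopic to a constant in $\mathbb R^m\setminus\{0\}$. This contradicts Step 2. ∎

### C.4 Proof of Corollary 4.5

Let $\bar\phi=\int\phi\,d\nu_{h,B}$ and $F(x)=\int(\phi(y)-\bar\phi)e^{\langle x,y\rangle}d\nu(y)$. This map is admissible because $\nu$ has compact support. By Fubini's theorem and the Gaussian moment generating function (the Hubbard–Stratonovich identity),

$$J(\mu,\Sigma)=\int(\phi(y)-\bar\phi)\,e^{\langle\mu,y\rangle+y^\top\Sigma y/2}\,d\nu(y).$$

Hence $J(\mu,\Sigma)=0$ exactly when $\int\phi\,d\nu_{\mu,\Sigma}=\bar\phi$. Apply Theorem 4.4 at $\theta_0=(h,B)$. ∎

## D PROOF OF TECHNICAL LEMMAS

### D.1 Proof of Lemma B.1

Let $\|f(x)\|\le Ce^{C\|x\|}$ and take $w(x)=e^{4C\|x\|}$. Then $J_w\ge1+8C^2(\|\mu\|^2+\operatorname{tr}\Sigma)$. By Jensen's inequality, there are constants $C_1,C_2$ with

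$$|h_i|\le C_1(1+\|J_f\|^2)\le C_2\sqrt{J_w}.$$

Choose $\epsilon>0$ such that $h_i+\epsilon J_w<0$ on $Y$ for all $i$. By the two bounds above, $h_1+\epsilon J_w>0$ outside a compact set $Z=\{\|\mu\|^2+\operatorname{tr}\Sigma\le b\}$. Adding $sI$ increases the trace, so $H_1>0$ outside $Z$ for every $s>0$.

By uniform continuity on compact sets, choose $s>0$ so small that, for all $i$, we have $H_i<0$ on $Y$ and $|h_i(\mu,\Sigma+sI)-h_i(\mu,\Sigma)|<\epsilon$ on $Z$. Each $H_i$ is smooth on a neighborhood of $\Theta$, because $\Sigma+sI\succ0$ there. Every term of $G$ tends to $0$ uniformly on $Y$ as $N\to\infty$, so we can fix $N$ with $G<\frac12$ on $Y$.

If $G(\theta)\le c<1$, then $\Sigma\prec RI$ and all $H_i(\theta)<0$. Thus $\theta\in Z$. Using $J_w\ge1$, we get

$$h_i(\theta)<h_i(\mu,\Sigma+sI)+\epsilon\le H_i(\theta)<0.$$

So the closed set $\{G\le c\}$ lies in $Z\cap U$. ∎

### D.2 Proof of Lemma B.2

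By Sard's theorem, $\rho|_{\partial M}$ has arbitrarily small regular values $\eta>0$. Fix one. The critical points of $\rho|_{\partial M}$ in $\{\rho\ge\eta\}$ form a compact subset of $\{\rho>\eta\}$.

Morse functions are dense. So we can perturb $\rho$, inside a fixed compact neighborhood of that subset in $\{\rho>\eta\}$, to a function $\tilde\rho$ whose boundary critical points above level $\eta$ are nondegenerate and have distinct values. The perturbation can be arbitrarily small in $C^2$. If it is small enough, then $d\tilde\rho\ne0$ and $M\cap\{\tilde\rho\le\eta\}=M_\eta$.

For small enough perturbations, every KKT point of $\tilde\rho$ above level $\eta$ has index at least $q+1$. Otherwise, along perturbations tending to zero, KKT points of index at most $q$ would accumulate at a critical point of $\rho|_{\partial M}$ with multiplier $\tau\ge0$. Since $d\rho\ne0$, we have $\tau>0$, so the limit is a KKT point and has index at least $q+1$. This is impossible, because having at least $q+1$ negative eigenvalues is an open condition.

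Apply Proposition 2.2 to $\tilde\rho$ with $a=\eta$ and $b>\max(\eta,\sup_M\tilde\rho)$. Up to homotopy, $M$ is obtained from $M_\eta$ by attaching cells of dimension at least $q+1$. So the pair $(M,M_\eta)$ is $q$-connected, and the compression lemma (Hatcher, 2002, Lemma 4.6) gives the claim. ∎

## E ADDITIONAL MATERIALS FOR SECTION 6

### E.1 Proof of Proposition 6.1

It suffices to treat $d=r$. For larger $d$, let the objectives ignore the extra coordinates, and note that taking a marginal does not increase rank.

Write $x=(x',x'')\in\mathbb R^{m-1}\times\mathbb R^q$. Let $a_1,\dots,a_m\in\mathbb R^{m-1}$ be the vertices of a simplex containing the centered ball of radius $4r+10$. For $m=1$, the variable $x'$ is absent. Define

$$P(x)=\big(\|x\|^2-r-2\big)^2-2(r+2),\qquad F_i(x)=P(x)+\langle a_i,x'\rangle.$$

Then

$$\max_iJ_i\ge J_P+(4r+10)\|\mu'\|,\qquad J_P\ge-(2r+4).\tag{12}$$

Let $Q=\Sigma+\mu\mu^\top$. The Gaussian moment formula $\mathbb E\|x\|^4=(\operatorname{tr}Q)^2+2\operatorname{tr}(Q^2)-2\|\mu\|^4$ gives

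$$J_P=\big(\operatorname{tr}(Q-I)\big)^2+2\|Q-I\|_F^2-2\|\mu\|^4.\tag{13}$$

For $u\in D^q$, let $\alpha(u)$ have mean $\mu=(0,u)$ and covariance $I-\mu\mu^\top$. Then $Q=I$, so $J_i(\alpha(u))=-2\|u\|^4\le0$. The covariance is singular when $\|u\|=1$.

We claim that $\max_iJ_i\ge1$ whenever $\Sigma$ is singular and $\mu''=0$. If $\|\mu'\|\ge\frac12$, this follows from Eq. (12). Otherwise $\|\mu\|<\frac12$. A unit vector $z\in\ker\Sigma$ has $z^\top Qz\le\|\mu\|^2$, so $\|Q-I\|_F\ge1-\|\mu\|^2$. Eq. (13) then gives

$$J_P\ge2(1-\|\mu\|^2)^2-2\|\mu\|^4=2-4\|\mu\|^2>1,$$

which proves the claim.

For $q\ge1$, the $\mu''$-component of $\tilde\alpha$ is a continuous map $D^q\to\mathbb R^q$ that is the identity on $\partial D^q$. It has a zero by the no-retraction theorem, and the claim applies there.

For $q=0$, the claim applies to all of $\Theta_{m-2}$. The set $\{J\le0\}$ is nonempty, and it is compact because $\max_iJ_i\ge J_P\ge(\operatorname{tr}Q-r-2)^2-2(r+2)$. A minimizer of $\sum_iJ_i$ on this set is Pareto optimal, and its value is not attained in $\Theta_{m-2}$. ∎

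### E.2 Proof of Proposition 6.2

Gaussian integration gives

$$\mathbb E_{\mathcal N(\mu,\Sigma)}\,e^{-\|x-a\|^2/2}=\det(I+\Sigma)^{-1/2}\exp\Big(-\tfrac12(\mu-a)^\top(I+\Sigma)^{-1}(\mu-a)\Big).\tag{14}$$

This yields the stated value at $\theta^\circ$. For diagonal $\Sigma$, with $u_j=1+\Sigma_{jj}$, it also gives

$$J_1J_2=\prod_{j=1}^d\frac1{u_j}\exp\Big(-\frac{\mu_j^2+2}{u_j}\Big)\le(2e)^{-d}.$$

Equality holds only if every $\mu_j=0$ and every $u_j=2$, that is, only at $\theta^\circ$. Both objectives are negative, so $J(\theta)\le J(\theta^\circ)$ implies $J_1J_2\ge(2e)^{-d}$, and hence $\theta=\theta^\circ$.

The point $\theta^\circ$ is an interior maximum of $J_1J_2$ in the diagonal family, and $J_1=J_2\ne0$ there. So $\nabla J_1+\nabla J_2=0$ with respect to the mean and the variances. ASMG chooses weights that minimize a norm of $\sum_i\lambda_i\nabla J_i$ and averages them over iterations (Ye et al., 2024, Eq. (10) and Algorithm 1). At $\theta^\circ$, every minimizing weight vector, and every average of such vectors, makes this sum zero. The update therefore vanishes.

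Finally, take $\mu=0$ and $\Sigma=\frac{2d-1}{d}\mathbf 1\mathbf 1^\top$. Then $\det(I+\Sigma)=2d$, and $a^\top(I+\Sigma)^{-1}a=1$ for $a=\pm\sqrt2\,\mathbf 1$. Eq. (14) gives $J_1=J_2=-(2ed)^{-1/2}$. ∎
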